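\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cO}{\mathcal{O}}

\title{Repeated Prophet Inequality under Sales Feedback\\ and Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the repeated prophet inequality, $n$ independent values with unknown distributions arrive in order in each of $T$ rounds, and at most $k$ can be accepted. We consider \emph{sales feedback}, where only the positions and values of the accepted arrivals are revealed. For $k=1$, the known regret bounds in this model are $\cO(n^3\sqrt T\log T)$ and $\Omega(\sqrt T)$. We close this gap up to logarithms. A polynomial-time algorithm has regret $\tO(k^6\sqrt T)$ for every $k$, with only polylogarithmic dependence on $n$. Such a dependence was known only for $k=1$, and only when rejected values are revealed as well. The same algorithm has regret $\tO(k^6\sqrt T+k^9/\epsilon)$ under \emph{differential privacy (DP)} and $\tO(k^6\sqrt T/\epsilon)$ under \emph{local differential privacy (LDP)}. For every fixed $k$, lower bounds match all three rates up to logarithms.
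\end{abstract}

\section{Introduction}

A seller with $k$ units meets $n$ buyers in a fixed order. Their values are independent but not identically distributed, and each buyer must be accepted or rejected on arrival. This is the setting of the prophet inequality and of single-leg revenue management. If the distributions are known, backward induction gives optimal thresholds. If not, the thresholds must be learned over $T$ repetitions, and regret is measured against the optimal policy.

\citet{gatmiry} introduced this learning problem for $k=1$ and described three kinds of feedback: the whole prefix up to the accepted value, the accepted value with its position, and the accepted value alone. For all three they obtained regret $\cO(n^3\sqrt T\log T)$, against a lower bound of $\Omega(\sqrt T)$. This left the dependence on $n$ open. \citet{wang26} recently settled prefix feedback with a bound of $\cO(\sqrt T\log^2(nT))$. We settle the second kind, which we call sales feedback. It describes a seller who has a record of each sale and knows nothing about buyers who walked away.

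Sales feedback has the shape of a cascade: a list is scanned from the top, and the learner sees where the scan stopped. Our starting point is the work of \citet{cascadedp} on private cascading bandits. They keep the information that a click carries about \emph{every} scanned position, and they calibrate the noise to this whole vector. In the central model they use binary-tree counters, and all decisions follow by post-processing. We combine these two devices by laying the tree along the list instead of along time. One batch of noisy reports then estimates all $n$ continuation values of a policy. The main work is to show that few batches suffice.

\paragraph{Technical difficulty:}
First, optimism fails. Suppose the values are deterministic and decrease slowly from $1$ to $0$. Thresholds that are slightly too high never sell. Thresholds that are slightly too low sell at once and hide the rest of the sequence.

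Second, rejected values are never seen, so the data of one policy do not evaluate a policy with lower thresholds. Backward induction would need $n$ experiments in sequence, and policy iteration can also take $n$ steps.

Third, with several units, different near-optimal policies may hold a given inventory at different times. They must all be covered by a number of exploratory policies that does not grow polynomially with $n$.

\paragraph{Our contribution:}
We run backward induction lazily, and re-estimate continuation values only after the policy has measurably improved. The number of experiments is then governed by the remaining suboptimality. We also show that the time--inventory grid splits into $\tO(k^2)$ segments, each of which can be explored by a single near-optimal policy. Throughout, $\tO$ hides powers of $\log(nT)$.
\begin{itemize}[leftmargin=*]
\item Under sales feedback we obtain regret $\tO(k^6\sqrt T)$ for arbitrary distributions on $[0,1]$. For $k=1$ this replaces the factor $n^3$ by logarithms. For $k\ge2$ we know of no earlier $\sqrt T$ bound that is polylogarithmic in $n$, even under prefix feedback.
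\item Under $\epsilon$-DP the regret is $\tO(k^6\sqrt T+k^9/\epsilon)$.
\item Under $\epsilon$-LDP the regret is $\tO(k^6\sqrt T/\epsilon)$.
\item Lower bounds of $\Omega(\sqrt T)$, $\Omega(\sqrt T+1/\epsilon)$ and $\Omega(\sqrt T/\epsilon)$, each capped at $T$, hold in the three models.
\end{itemize}
We do not claim that the powers of $k$ or of the logarithms are optimal.

\section{Related work}

\paragraph{Learning prophet inequalities}
With complete samples, \citet{jin} show that the single-unit sample complexity does not depend on $n$. With prefix feedback, the single-unit regret was reduced to $\tO(n\sqrt T)$ by \citet{agarwal}, to $\tO(\sqrt{nT})$ by \citet{liu}, and to $\cO(\sqrt T\log^2(nT))$ by \citet{wang26}. The last paper is the closest to ours, and we take from it the principle of exploring only through near-optimal policies. In its own model its logarithmic factor is smaller than ours. General bounds for monotone stochastic optimization \citep{agarwal,hu} apply to more problems but grow polynomially with $n$.

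\paragraph{Policy search}
Optimizing backward from a fixed roll-in distribution is due to \citet{psdp}, and our error analysis uses the performance difference identity of \citet{kakade}. Reverting to a baseline when an improvement is uncertain appears in \citet{laroche}, and policy covers appear in \citet{du}. The new ingredients here are the lazy re-estimation of Lemma~\ref{lem:sweep} and the partition of Lemma~\ref{lem:structure}.

\paragraph{Differential privacy}
Tree aggregation is due to \citet{dwork10} and \citet{chan}, and \citet{cormode} study it for range queries under LDP. \citet{chen} handle vector feedback under LDP by reporting a single coordinate. \citet{cascadedp} report all coordinates and use Gaussian noise to reduce the dependence on the list length. We follow the latter design, but use none of the theorems of that paper.

\section{Problem formulation}

\subsection{Repeated prophet inequality}
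There are $n$ boxes with independent values $X_1,\dots,X_n\in[0,1]$ and $k\le n$ units. A \emph{policy} inspects the boxes in order and irrevocably accepts at most $k$ of them. It may be randomized and depend on the history. Its reward is the sum of the accepted values. Its \emph{loss} $\ell(\pi)$ is the largest expected reward of any policy minus its own expected reward.

In round $t$ the learner gives a policy $\pi_t$ to a new user, who runs it on fresh values. The only feedback is the \emph{sales record} $\{(i,X_i):i\text{ accepted}\}$. The horizon $T\ge 2$ is known, and the regret is
\[
R(T)=\E\sum_{t=1}^T\ell(\pi_t).
\]
Our policies use thresholds that depend only on coin flips and the positions of earlier sales. For $k=1$ they are randomly drawn threshold vectors.

Let $y_i$ be the number of units sold before box $i$. A trajectory is at \emph{node} $(i,s)$ if $y_i=s$, and it starts at $(1,0)$. The \emph{decision nodes} are those with $s<k$ and $s<i\le n$. Nodes with $s=k$ or $i=n+1$ are \emph{terminal}. We write $V(z)$ for the optimal expected future reward from node $z$. For a continuation $\pi$ from $z$, we write $\ell(\pi\mid z)$ for $V(z)$ minus its expected future reward. A \emph{segment} $(s,[a,b])$ is a set of decision nodes $\{(i,s):a\le i\le b\}$.

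\subsection{(Locally) differential privacy}
Let $0<\epsilon<1$. Two distributions are \emph{$(\epsilon,\delta)$-close} if the probability of any event under either is at most $e^\epsilon$ times its probability under the other, plus $\delta$. We omit $\delta$ when it is zero.

\begin{definition}[Differential Privacy]
A learner is $(\epsilon,\delta)$-DP if, for any two sequences of users that differ in the value vector of one user, the two laws of $(\pi_1,\dots,\pi_T)$ are $(\epsilon,\delta)$-close.
\end{definition}

\begin{definition}[Local Differential Privacy]
A learner is $(\epsilon,\delta)$-LDP if it sees each sales record only through a randomizer whose output laws on any two records are $(\epsilon,\delta)$-close. The randomizer may depend on earlier messages.
\end{definition}

\section{Prophet inequality under sales feedback}

The algorithm accesses data through one primitive. A \emph{suffix query} consists of a policy $\pi$, an accuracy $\eta\le1$, and a map from sales records to pairs $(\tau,W)\in\{1,\dots,n+1\}\times[0,1]$. A correct answer estimates $\E_\pi[W\one\{\tau\ge i\}]$ within $\eta$ for all $i$ simultaneously.

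We say that queries have \emph{cost} $(A,A')$, where $A\ge1$, if playing $\pi$ for $\lceil A/\eta^2+A'/\eta\rceil$ rounds gives a correct answer with probability at least $1-T^{-2}$. Without privacy, Hoeffding's inequality and a union bound give $A=\cO(\log(nT))$ and $A'=0$.

\subsection{Warm up: one segment}

A \emph{local problem} is a single stopping problem on boxes $a,\dots,b$. Stopping at $i$ pays $Z_i=X_i+u_i$, and never stopping pays $Z_{b+1}=u_{b+1}$. The numbers $u_i$ are known. A \emph{rule} $\nu$ stops at the first $i$ with $X_i\ge\nu_i$. Let $v^\nu_i$ be its expected payoff when started at $i$, and let $U_i$ be the optimal expected payoff from $i$.

We are given a default rule $\mu$ that reaches box $b$ from box $a$ with probability at least $1/2$. If $\nu$ agrees with $\mu$ before box $j$, it reaches each box $i\le\min\{j,b\}$ with probability at least $1/2$. Suffix queries can therefore estimate all of $v^\nu_a,\dots,v^\nu_j$ at once. Let $\textsc{Value}(\nu,j)$ return such estimates, each within $\alpha$.

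\begin{algo}[$\textsc{Sweep}(\mu,\kappa)$]\label{alg:sweep}
Set $\alpha=\kappa/80$, $\nu=\mu$ and $j=b+1$. While $j>a$:
\begin{enumerate}[nosep]
\item Let $\hat w=\textsc{Value}(\nu,j)$.
\item For $a\le l\le j$, let $\nu^l$ agree with $\nu$ except on boxes $l\le i<j$. On these boxes its threshold is the point of $[\hat w_{i+1}-u_i-12\alpha,\ \hat w_{i+1}-u_i+12\alpha]$ nearest to $\mu_i$.
\item Call $l<j$ \emph{large} if $\textsc{Value}(\nu^l,a)>\hat w_a+3\alpha$. The index $j$ is not large. If $a$ is not large, set $l=a$. Otherwise find by bisection a large $l$ such that $l+1$ is not large.
\item Set $\hat U_i=\hat w_i-\alpha$ for $l<i\le j$. Then set $\nu=\nu^l$ and $j=l$.
\end{enumerate}
Finally set $\hat U_a=\textsc{Value}(\nu,a)-\alpha$ and return $(\nu,\hat U)$.
\end{algo}

\begin{lemma}\label{lem:sweep}
The output of \textsc{Sweep} satisfies $U_i-\kappa\le\hat U_i\le v_i^\nu$ for all $a\le i\le b$. Every rule it evaluates has value at least $v_a^\mu$ from $a$. If all these values are at most $v^\mu_a+\Delta$, it makes $\cO((1+\Delta/\kappa)\log(2n))$ calls to \textsc{Value}.
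\end{lemma}

\subsection{Covering near-optimal policies}

Fix a scale $0<\gamma\le k$. The \emph{price} of a segment $I$ is
\[
\Gamma_\gamma(I)=\inf_\pi\frac{\gamma+\ell(\pi)}{\Pr_\pi(\text{visit }I)}.
\]
A single node counts as a segment, and we drop $\gamma$ when it is clear. Every decision node can be reached with certainty at loss at most $k$, so $\gamma\le\Gamma(I)\le2k$. The price is roughly the accuracy to which values in $I$ must be known in order to find a $\gamma$-optimal policy.

\begin{lemma}\label{lem:structure}
For each $\gamma$, the decision nodes can be partitioned into at most $16k^2\log_2^2(4k/\gamma)$ segments with the following property. If $(s,[i,j])$ lies in one of them and $z=(i,s)$, then
\begin{enumerate}[nosep,label=(\roman*)]
\item $\Gamma(s,[i,j])\ge\Gamma(z)/8$;
\item some continuation $\pi$ from $z$ reaches $(j,s)$ with probability at least $7/8$ and has $\ell(\pi\mid z)\le2\Gamma(z)$.
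\end{enumerate}
\end{lemma}

The proof uses the fact that rejecting a buyer costs less when fewer units remain. The partition depends on the unknown distributions, so the algorithm maintains a substitute.

\begin{definition}[Cover]
A \emph{$\gamma$-cover} is a partition of the decision nodes into segments, called \emph{cells}. Each cell $c=(s,[a,b])$ carries a number $p_c\in(0,8k]$, a policy $\pi_c$ and a rule $\mu_c$ such that:
\begin{enumerate}[nosep,label=(C\arabic*)]
\item $\ell(\pi_c)\le3\gamma$ and $r_c:=\Pr_{\pi_c}(y_a=s)\ge\gamma/(4p_c)$.
\item Started at $(a,s)$, the rule $\mu_c$ reaches $(b,s)$ with probability at least $1/2$. Following it inside $c$ and acting optimally afterwards has loss at most $100p_c$ from $(a,s)$.
\item $\Gamma_\gamma(c)\ge p_c/800$.
\end{enumerate}
\end{definition}

A $k$-cover is immediate. For each $s$ take the cell $(s,[s+1,n])$ with $p_c=k$. Let $\pi_c$ accept exactly the first $s$ boxes, and let $\mu_c$ reject everything.

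\subsection{The full algorithm}

Each phase turns a $2\gamma$-cover with $N$ cells, called the old cover, into a $\gamma$-cover. Put
\[
\xi=1/200,\qquad K=10^6,\qquad \kappa_c=\frac{\xi p_c}{1600N}.
\]
To find a way into a segment $I$, we pay a virtual bonus $\lambda$ on the transition that enters $I$, or at the outset if $(1,0)\in I$. A segment can be entered only once, so the expected bonus is $q(\pi)=\lambda\Pr_\pi(\text{visit }I)$.

A policy that chases the bonus may have a large loss, so we measure $q$ coarsely before using the policy for long. The routine $\textsc{Gauge}(\pi)$ starts with $D=\lambda$. While $D\ge\gamma$, it estimates $q(\pi)$ within $D/8$ by a query, stops if the estimate exceeds $3D/8$, and otherwise halves $D$. It returns the final $D$. If the answers are correct, then
\begin{equation}\label{eq:gauge}
q(\pi)\le D\ \text{ at every step},\qquad q(\pi)>D/4\ \text{ if the returned $D$ is at least }\gamma.
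\end{equation}

\begin{algo}[$\textsc{Plan}(I,\lambda)$]\label{alg:plan}
Set $\hat V=0$ at terminal nodes. Process the old cells by decreasing $s$, and for equal $s$ from right to left. For the cell $c=(s,[a,b])$:
\begin{enumerate}[nosep]
\item Form a local problem. Stopping at $i$ exits to $(i+1,s+1)$, and never stopping exits to $(b+1,s)$. Let $u_i$ be $\hat V$ at the exit node plus the bonus on the path from $(a,s)$ to that node.
\item Run $\textsc{Sweep}(\mu_c,\kappa_c)$. A rule is evaluated through its \emph{trial policy}: follow $\pi_c$, but if $y_a=s$, switch to the rule, and after the exit switch to $\hat\pi$. Before each evaluation, run \textsc{Gauge} on the trial policy. If it returns $D\ge K\gamma$, stop and return this policy and $D$.
\item Let $\hat\pi$ follow the resulting rule on $c$. Let $\hat V(i,s)$ be the positive part of $\hat U_i$ minus the bonus on the path from $(a,s)$ to $(i,s)$.
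\end{enumerate}
Finally let $D=\textsc{Gauge}(\hat\pi)$. Return $(\hat\pi,D)$ if $D\ge\gamma$, and \textsc{none} otherwise.
\end{algo}

\begin{algo}[Main algorithm]\label{alg:main}
Let $\gamma_*=k^6\sqrt{A/T}$ and start from the $k$-cover. For $\gamma=k/2,k/4,\dots$, as long as $\gamma\ge\gamma_*$:
\begin{enumerate}[nosep]
\item Run \textsc{Plan} with $\lambda=0$, and keep its estimates and policy as $\hat V_0$ and $\hat\pi_0$.
\item Cut each old cell $c=(s,[a_c,b_c])$ into new cells from left to right. To form a new cell starting at $z=(a,s)$:
\begin{enumerate}[nosep]
\item Run $\textsc{Plan}(z,\lambda)$ for $\lambda=\gamma,2\gamma,4\gamma,\dots$ until it returns a pair $(\pi,D)$. Let $p$ be this $\lambda$.
\item For $a\le b\le b_c$, define a test with two parts. Part one passes if $\textsc{Plan}((s,[a,b]),p/400)$ returns \textsc{none}. For part two, take the local problem on $[a_c,b]$ with exit values $\hat V_0$, and add $200p$ to $u_b$ and $u_{b+1}$. Run $\textsc{Sweep}(\mu_c,\kappa_c)$ on it, using trial policies that end with $\hat\pi_0$ and no \textsc{Gauge}. This part passes if $\hat U_a\ge\hat V_0(z)+150p$.
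\item If $b_c$ passes both parts, take $b=b_c$. Otherwise find by bisection a $b$ that passes while $b+1$ does not.
\item Create the cell $(s,[a,b])$ with the number $p$ and the rule found in part two. Its policy plays $\pi$ with probability $\gamma/D$ and $\hat\pi_0$ otherwise.
\end{enumerate}
\end{enumerate}
Play the last $\hat\pi_0$ in all remaining rounds, or any policy if there was no phase.
\end{algo}

The algorithm halts when the $T$ rounds run out. If an incorrect answer makes a step undefined, it plays a fixed policy from then on.

\begin{theorem}\label{thm:main}
If queries have cost $(A,A')$, Algorithm~\ref{alg:main} runs in polynomial time and satisfies
\[
R(T)=\tO\big(k^6\sqrt{AT}+k^9A'\big).
\]
In particular, under sales feedback without privacy, $R(T)=\tO(k^6\sqrt T)$.
\end{theorem}

Here is an outline of the proof. \textsc{Plan} either finds a cheap way into $I$ or certifies that none exists, so it determines prices up to a constant factor. By Lemma~\ref{lem:structure}, each phase adds only $\tO(k^2)$ cells. By Lemma~\ref{lem:sweep}, a phase then makes $\tO(k^6)$ queries. Each precise query uses a policy of loss $\cO(\gamma)$, so the regret of a phase scales as $1/\gamma$.

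\section{Prophet inequality under (local) differential privacy}

It remains to answer suffix queries privately. The vector $(W\one\{\tau\ge i\})_i$ has up to $n+1$ nonzero entries. Protecting it directly needs Laplace noise of variance about $n^2/\epsilon^2$. The Gaussian calibration used by \citet{cascadedp} lowers this to about $n\log(1/\delta)/\epsilon^2$. A tree over the positions removes the remaining power of $n$.

Take a complete binary tree with $h=\lceil\log_2(n+1)\rceil+1$ levels whose first leaves are $1,\dots,n+1$. Encode $(\tau,W)$ by writing $W$ on the $h$ vertices from leaf $\tau$ to the root, and $0$ elsewhere. We always clip $W$ to $[0,1]$. Each quantity $W\one\{\tau\ge i\}$ is a sum of at most $h$ entries of the encoding. We answer a query by taking these sums in a noisy average of the encodings. There are three ways to add the noise.
\begin{itemize}[nosep,leftmargin=*]
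\item \emph{Central.} The learner adds $\mathrm{Lap}(2h/\epsilon)$ to each entry of the sum over the batch.
\item \emph{Local Laplace.} Each user adds $\mathrm{Lap}(2h/\epsilon)$ to each entry of her encoding.
\item \emph{Local Gaussian.} Each user adds $\mathcal N(0,4h\ln(2/\delta)/\epsilon^2)$ to each entry.
\end{itemize}

\begin{theorem}\label{thm:privacy}
With these three mechanisms, Algorithm~\ref{alg:main} is $\epsilon$-DP, $\epsilon$-LDP and $(\epsilon,\delta)$-LDP, respectively.
\end{theorem}

\begin{theorem}\label{thm:private-regret}
With these three mechanisms, the regret of Algorithm~\ref{alg:main} is, respectively,
\[
\tO\Big(k^6\sqrt T+\frac{k^9}{\epsilon}\Big),\qquad
\tO\Big(\frac{k^6\sqrt T}{\epsilon}\Big),\qquad
\tO\Big(\frac{k^6\sqrt{T\log(2/\delta)}}{\epsilon}\Big).
\]
\end{theorem}

\section{Lower bounds}

A standard two-point argument shows that the dependence on $T$ and $\epsilon$ is optimal. The non-private bound is known for $k=1$ \citep{gatmiry}.

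\begin{theorem}\label{thm:lower}
Let $n>k$. Every learner has worst-case regret $\Omega(\sqrt T)$. Every $(\epsilon,\delta)$-DP learner has worst-case regret $\Omega(\min\{T,\sqrt T+1/(\epsilon+\delta)\})$. Every $(\epsilon,\delta)$-LDP learner has worst-case regret $\Omega(\min\{T,\sqrt{T/(\epsilon^2+\delta)}\})$.
\end{theorem}

These bounds hold even if a user's record contains all $n$ values. So for fixed $k$, sales feedback has the same minimax regret as full feedback up to logarithms. This is true without privacy, under $\epsilon$-DP and under $\epsilon$-LDP.

\section{Conclusion and future work}

We have determined the regret of the repeated prophet inequality under sales feedback, up to logarithms, for every fixed number of units. The length of the sequence affects it only through logarithms, and this remains true under central and local privacy. Our constants are large, and the optimal dependence on $k$ is open. The local protocol also changes its randomizer between batches, and we do not know whether one fixed randomizer suffices.

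\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2024)]{agarwal} A.~Agarwal, R.~Ghuge, V.~Nagarajan, and Z.~Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.
\bibitem[Bagnell et~al.(2003)]{psdp} J.~A. Bagnell, S.~Kakade, A.~Ng, and J.~Schneider. Policy search by dynamic programming. In \emph{NeurIPS}, 2003.
\bibitem[Chan et~al.(2011)]{chan} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 14(3), 2011.
\bibitem[Chen et~al.(2020)]{chen} X.~Chen, K.~Zheng, Z.~Zhou, Y.~Yang, W.~Chen, and L.~Wang. (Locally) differentially private combinatorial semi-bandits. In \emph{ICML}, 2020.
\bibitem[Cormode et~al.(2019)]{cormode} G.~Cormode, T.~Kulkarni, and D.~Srivastava. Answering range queries under local differential privacy. \emph{PVLDB}, 12(10), 2019.
\bibitem[Derman et~al.(1972)]{derman} C.~Derman, G.~Lieberman, and S.~Ross. A sequential stochastic assignment problem. \emph{Management Science}, 18(7), 1972.
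\bibitem[Du et~al.(2019)]{du} S.~Du, A.~Krishnamurthy, N.~Jiang, A.~Agarwal, M.~Dud\'ik, and J.~Langford. Provably efficient RL with rich observations via latent state decoding. In \emph{ICML}, 2019.
\bibitem[Dwork et~al.(2010)]{dwork10} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem[Dwork and Roth(2014)]{dworkroth} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.
\bibitem[Gatmiry et~al.(2024)]{gatmiry} K.~Gatmiry, T.~Kesselheim, S.~Singla, and Y.~Wang. Bandit algorithms for prophet inequality and Pandora's box. In \emph{SODA}, 2024. arXiv:2211.08586.
\bibitem[Hu and Ghuge(2026)]{hu} T.~Hu and R.~Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
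\bibitem[Jin et~al.(2024)]{jin} B.~Jin, T.~Kesselheim, W.~Ma, and S.~Singla. Sample complexity of posted pricing for a single item. In \emph{NeurIPS}, 2024.
\bibitem[Kairouz et~al.(2015)]{kairouz} P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. In \emph{ICML}, 2015.
\bibitem[Kakade and Langford(2002)]{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.
\bibitem[Laroche et~al.(2019)]{laroche} R.~Laroche, P.~Trichelair, and R.~Tachet des Combes. Safe policy improvement with baseline bootstrapping. In \emph{ICML}, 2019.
\bibitem[Liu et~al.(2025)]{liu} J.~Liu, Z.~Chen, K.~Wang, H.~Luo, and L.~J. Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. arXiv:2505.18828, 2025.
\bibitem[Wang(2026)]{wang26} K.~Wang. Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265, 2026.
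\bibitem[Wang et~al.(2021)]{cascadedp} K.~Wang, J.~Dong, B.~Wang, S.~Li, and S.~Shao. Cascading bandit under differential privacy. arXiv:2105.11126, 2021.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

Define $V(i,s)$ for all $0\le s\le k$ as the optimal expected reward from boxes $i,\dots,n$ with $k-s$ units. Put $\theta_i(s)=V(i+1,s)-V(i+1,s+1)$ for $s<k$, and $\theta_i(k)=\infty$. The Bellman equation is
\[
V(i,s)=V(i+1,s)+\E(X_i-\theta_i(s))_+.
\]
Both lemmas below are classical; see \citet{derman} for the first.

\begin{lemma}\label{lem:concave}
$\theta_i(s)$ is nondecreasing in $s$.
\end{lemma}
\begin{proof}
This holds for $i=n$. Suppose it holds for $i$. By the Bellman equation, $\theta_{i-1}(s)$ is the expectation of the projection of $X_i$ onto $[\theta_i(s),\theta_i(s+1)]$. Hence $\theta_{i-1}(s)\le\theta_i(s+1)\le\theta_{i-1}(s+1)$.
\end{proof}

\begin{lemma}\label{lem:switch}
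At node $(i,s)$, charge $(X_i-\theta_i(s))_+$ for rejecting and $(\theta_i(s)-X_i)_+$ for accepting. The loss of a policy or continuation equals its expected total charge. Consequently, suppose we follow $\pi$ and, on an event determined by the past, switch at the current node $z$ to a continuation $\pi_z$. The resulting loss is at most $\ell(\pi)+\E[\one\{\text{switch}\}\,\ell(\pi_z\mid z)]$.
\end{lemma}
\begin{proof}
Given the past, the expected charge at box $i$ is $V(i,y_i)$ minus the expectation of the reward at box $i$ plus $V(i+1,y_{i+1})$. Summing over $i$ gives the first claim. The second follows because charges are nonnegative.
\end{proof}

\section{Proof of Lemma~\ref{lem:sweep}}

Let $h_i=\Pr(X_i\ge\mu_i)$ and $\rho_i=\prod_{a\le l<i}(1-h_l)$. By assumption $\rho_i\ge1/2$ for $i\le b$. It follows that $\sum_{i=a}^bh_i\le1+\ln2$.

\paragraph{One iteration.}
At the start of an iteration, $\nu$ agrees with $\mu$ before $j$. Write $w=v^\nu$ and $d_i=v^{\nu^a}_i-w_i$ for $a\le i\le j$, so that $d_j=0$. The rule $\nu^l$ agrees with $\mu$ before $l$ and with $\nu^a$ from $l$ on. Therefore
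\begin{equation}\label{eq:gain}
v_a^{\nu^l}-w_a=\rho_ld_l .
\end{equation}
Consider a box $i<j$. The difference $d_i$ is the expectation of a quantity that depends on the decisions of $\nu^a$ and $\mu$ at this box:
\begin{itemize}[nosep]
\item If both accept, it is $0$.
\item If both reject, it is $d_{i+1}$.
\item If only $\nu^a$ accepts, then $Z_i\ge\hat w_{i+1}+12\alpha$, and it is $Z_i-w_{i+1}\ge11\alpha$.
\item If only $\mu$ accepts, then $Z_i<\hat w_{i+1}-12\alpha$, and it is $w_{i+1}+d_{i+1}-Z_i\ge d_{i+1}$.
\end{itemize}
Backward induction gives $d_i\ge(1-h_i)\min\{d_{i+1},11\alpha\}\ge0$. Thus $\rho_i\min\{d_i,11\alpha\}$ is nonincreasing in $i$.

By \eqref{eq:gain}, no evaluated rule is worse from $a$ than $\nu$, and hence none is worse than $\mu$. A large index has $\rho_ld_l>\alpha$, and an index that is not large has $\rho_ld_l\le5\alpha$. So every iteration but the last raises $v^\nu_a$ by more than $\alpha$. Each iteration makes $\cO(\log(2n))$ calls, which proves the bound on the number of calls.

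For the chosen $l$, either $l$ or $l+1$ is not large. By the monotonicity above, $\min\{d_i,11\alpha\}\le5\alpha/\rho_i\le10\alpha$ for $l<i<j$. Hence $0\le d_i\le10\alpha$ for $l<i\le j$.

\paragraph{The final rule.}
From now on $\nu$ denotes the output and $v=v^\nu$. Later iterations do not change the boxes from $l$ on. So for the iteration above,
\[
\hat w_i-\alpha\le v_i\le\hat w_i+11\alpha\qquad(l<i\le j).
\]
Together with the last step of the algorithm, this gives $v_i-12\alpha\le\hat U_i\le v_i$ for all $i$. It also shows that the interval onto which $\mu_i$ was projected contains $v_{i+1}-u_i$. Therefore, for every box $i$,
\begin{equation}\label{eq:between}
\nu_i\text{ lies between }\mu_i\text{ and }v_{i+1}-u_i,\qquad|\nu_i+u_i-v_{i+1}|\le24\alpha .
\end{equation}

Let $\tau$ be any stopping time started at $i$, and put $G_l=Z_l-v_{l+1}$. We have $v_l-v_{l+1}=\E[G_l\one\{X_l\ge\nu_l\}]$. Telescoping gives
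\[
\E Z_\tau-v_i=\sum_{l=i}^b\Big(\E[\one\{\tau=l\}G_l]-\Pr(\tau\ge l)\,\E[G_l\one\{X_l\ge\nu_l\}]\Big).
\]
By \eqref{eq:between}, $G_l\le24\alpha$ when $X_l<\nu_l$. Hence
\[
\one\{\tau=l\}G_l\le24\alpha\one\{\tau=l\}+\one\{\tau\ge l\}(G_l)_+\one\{X_l\ge\nu_l\}.
\]
The event $\{\tau\ge l\}$ is independent of $X_l$, so
\[
\E Z_\tau-v_i\le24\alpha+\sum_{l=i}^b\E[(-G_l)_+\one\{X_l\ge\nu_l\}].
\]
If $X_l\ge\nu_l$ and $G_l<0$, then $\nu_l<v_{l+1}-u_l$. By \eqref{eq:between}, this forces $X_l\ge\nu_l\ge\mu_l$ and $-G_l\le24\alpha$. So the $l$-th term is at most $24\alpha h_l$. We conclude that $U_i-v_i\le24\alpha(2+\ln2)\le65\alpha$, and $\hat U_i\ge U_i-77\alpha\ge U_i-\kappa$. \qed

\section{Proof of Lemma~\ref{lem:structure}}

Fix $s<k$ and put $L=\log_2(4k/\gamma)$. The range $[\gamma,2k]$ meets at most $L$ dyadic classes $[2^m\gamma,2^{m+1}\gamma)$. We cut $\{s+1,\dots,n\}$ three times.

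\paragraph{First cut.}
Let $Q(i)=\inf_\pi(\gamma+\ell(\pi))/\Pr_\pi(y_i\le s)$. It is nondecreasing and lies in $[\gamma,2k]$. Also $\Gamma(s,[i,j])\ge Q(i)$, since a visit to this segment implies $y_i\le s$. Cut according to the dyadic class of $Q$.

Fix one resulting interval, on which $Q_0\le Q<2Q_0$, and let $e$ be its last index. Choose a policy $\pi'$ with $\gamma+\ell(\pi')<2Q_0r$, where $r=\Pr_{\pi'}(y_e\le s)$. For every $i$ in the interval,
\[
r\le\Pr\nolimits_{\pi'}(y_i\le s)\le(\gamma+\ell(\pi'))/Q_0<2r.
\]

\paragraph{Second cut.}
The function $\Psi_i=\E_{\pi'}(s+1-y_i)_+$ is nonincreasing and lies in $[r,2kr)$ on this interval. Cut according to $\lfloor8\Psi_i/r\rfloor$. This gives at most $16k$ pieces $[a,b]$, each with $\Psi_a-\Psi_b\le r/8$.

Fix a piece. Run $\pi'$ conditioned on $G=\{y_a\le s\}$, an event of probability at least $r$. Let $\sigma$ be the first box from $a$ on that it accepts, with $\sigma=n+1$ if there is none. If $\sigma<b$, then $(s+1-y_i)_+$ drops by at least one between $a$ and $b$. Hence $\Pr(\sigma<b\mid G)\le1/8$. Before $\sigma$, the policy rejects with at most $s$ units sold. Lemmas~\ref{lem:concave} and~\ref{lem:switch} therefore give
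\[
\E\Big[\sum_{a\le l<\min\{\sigma,b\}}(X_l-\theta_l(s))_+\ \Big|\ G\Big]\le\frac{\ell(\pi')}r\le2Q_0.
\]

For $a\le i\le j\le b$, define a \emph{waiting continuation} from $(i,s)$ as follows. Simulate $\pi'$ on fictitious values for the boxes before $i$, conditioned on $G$. Feed it the real values from box $i$ on. Reject while the box index is below $\min\{\sigma,j\}$, and act optimally afterwards. The simulated run has the conditional law above. So this continuation reaches $(j,s)$ with probability at least $7/8$, and its loss is at most $2Q_0\le2\Gamma((i,s))$. This proves (ii).

\paragraph{Third cut.}
On $[a,b]$, the function $E(i)=\Gamma(s,[a,i])$ is nonincreasing and lies in $[Q_0,2k]$. Cut according to its dyadic class. Let $i\le j$ lie in one class.

Take any policy $\pi$ that visits $(s,[a,i])$ with probability $x>0$. At its first visit, switch to the continuation that waits until $i$. The new policy has loss at most $\ell(\pi)+2Q_0x$ and reaches $(i,s)$ with probability at least $7x/8$. Taking the infimum over $\pi$ gives
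\[
\Gamma((i,s))\le\tfrac87\big(E(i)+2Q_0\big)\le4E(i).
\]
Hence $\Gamma(s,[i,j])\ge E(j)\ge E(i)/2\ge\Gamma((i,s))/8$, which proves (i).

The three cuts give at most $16kL^2$ segments for each of the $k$ values of $s$. \qed

\section{Proof of Theorem~\ref{thm:main}}

At most $T$ queries are completed, so all answers are correct with probability at least $1-1/T$. The other case adds at most $k$ to the regret. Assume from now on that all answers are correct. Fix a phase, suppose that the old cover is a $2\gamma$-cover, and write $\Gamma=\Gamma_\gamma$.

\paragraph{Step 1: consequences of the old cover.}
By (C3), $p_c\Pr_\pi(\text{visit }c)\le800(2\gamma+\ell(\pi))$ for every policy $\pi$. Let $z_c$ be the first node of $c$. Together with (C1), we get
\begin{equation}\label{eq:rp}
\gamma/2\le r_cp_c\le6400\gamma,\qquad\Gamma(z_c)\le7\gamma/r_c\le14p_c .
\end{equation}
We also get $\sum_c\kappa_c\Pr_\pi(\text{visit }c)\le\xi(\gamma+\ell(\pi))$.

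For a continuation $\pi$ from a decision node $z$, define
\[
\mathrm{err}(\pi\mid z)=\sum_c\kappa_c\Pr(\pi\text{ started at }z\text{ visits }c).
\]
Take a policy $\pi'$ that reaches $z$ with probability $x>0$, and switch there to $\pi$. By Lemma~\ref{lem:switch}, $x\,\mathrm{err}(\pi\mid z)\le\xi(\gamma+\ell(\pi')+x\,\ell(\pi\mid z))$. Dividing by $x$ and taking the infimum over $\pi'$ gives
\begin{equation}\label{eq:err}
\mathrm{err}(\pi\mid z)\le\xi\big(\Gamma(z)+\ell(\pi\mid z)\big).
\end{equation}

\paragraph{Step 2: implementing \textsc{Value}.}
Steps 3 and 6 show, by induction along the execution, that every bonus $\lambda$ is at most $1600k$ and that $0\le\hat V\le k+\lambda$. So all local payoffs lie in $[0,B]$ with $B=4000k$.

Consider the trial policy of a rule $\nu$ in an old cell $c$. Let $H$ be the event that it reaches $z_c$, and let $\tau$ be the local stopping index. The event $H$ and, on $H$, the values $\tau$ and $Z_\tau$ are functions of the sales record. Two suffix queries estimate
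\[
F_i=\Pr(H,\ \tau\ge i),\qquad M_i=\E[\one_H\one\{\tau\ge i\}Z_\tau/B]=F_iv_i^\nu/B .
\]
The terminal payoff is known. Every other requested index has $F_i\ge r_c/2$. If $\eta\le r_c/4$, the ratio $B\hat M_i/\hat F_i$ is within $2B\eta/\hat F_i\le8B\eta/r_c$ of $v_i^\nu$. By \eqref{eq:rp} and $p_c\le8k$, the choice
\begin{equation}\label{eq:eta}
\eta=\frac{\xi\gamma}{16\cdot80\cdot1600\,BN}=\Theta\Big(\frac{\gamma}{kN}\Big)
\end{equation}
satisfies $\eta\le r_c/4$ and gives the required accuracy $\kappa_c/80$.

\paragraph{Step 3: accuracy of \textsc{Plan}.}
Let $J(\pi\mid z)$ be the expected future reward plus future bonus of a continuation $\pi$ from $z$. At every node already processed, and for every $\pi$,
\begin{equation}\label{eq:plan}
J(\pi\mid z)-\mathrm{err}(\pi\mid z)\le\hat V(z)\le J(\hat\pi\mid z).
\end{equation}
We prove this by induction over cells. All terms are zero at terminal nodes, and every exit from a cell leads to a terminal or processed node.

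Let $z$ lie in the current cell $c$. Here we count local payoffs without the bonus on the path from $z_c$ to $z$. By Lemma~\ref{lem:sweep} and nonnegativity of these payoffs, $\hat V(z)$ is at most the local value of the chosen rule. By induction at the exits, that value is at most $J(\hat\pi\mid z)$.

For the other direction, the exit of $\pi$ from $c$ defines a local stopping time. By induction at the exits, its local value is at least $J(\pi\mid z)-(\mathrm{err}(\pi\mid z)-\kappa_c)$. Lemma~\ref{lem:sweep} loses at most a further $\kappa_c$. This proves \eqref{eq:plan}.

For $\lambda=0$, apply \eqref{eq:err} and \eqref{eq:plan} with an optimal $\pi$. Since $\Gamma((1,0))=\gamma$, we obtain
\begin{equation}\label{eq:v0}
V(z)-\xi\Gamma(z)\le\hat V_0(z)\le V(z),\qquad\ell(\hat\pi_0)\le\xi\gamma .
\end{equation}

\paragraph{Step 4: loss of the trial policies.}
Consider any run of \textsc{Sweep} in an old cell $c$, either inside \textsc{Plan} or in part two of a test. Let $\pi$ follow $\mu_c$ from $z_c$ until the local problem ends, and then act optimally. By (C2) and Lemma~\ref{lem:switch}, $\ell(\pi\mid z_c)\le100p_c$. Apply \eqref{eq:plan} at the exits, and then \eqref{eq:rp} and \eqref{eq:err}. Since bonuses are nonnegative, the local value of $\mu_c$ is at least
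\[
V(z_c)-100p_c-114\xi p_c\ge V(z_c)-101p_c .
\]
By Lemma~\ref{lem:sweep}, the same lower bound holds for every evaluated rule $\nu$.

Let $\beta$ and $\ell'$ be the expected bonus and the loss of its trial policy from $z_c$ on. By the upper bound in \eqref{eq:plan} at the exits, the local value of $\nu$ is at most $V(z_c)-\ell'+\beta$. Thus $\ell'\le101p_c+\beta$, and the local value of $\nu$ exceeds that of $\mu_c$ by at most $101p_c+\beta$. By Lemma~\ref{lem:switch} and \eqref{eq:rp},
\begin{equation}\label{eq:trial}
\ell(\text{trial})\le6\gamma+r_c(101p_c+\beta)\le K\gamma+r_c\beta .
\end{equation}

We claim that $\beta=\cO(p_c)$ whenever \textsc{Value} is actually called.
\begin{itemize}[leftmargin=*]
\item Inside \textsc{Plan}, $r_c\beta\le q(\text{trial})$. The call is made only if \textsc{Gauge} returned $D<K\gamma$. Then \eqref{eq:gauge} and \eqref{eq:rp} give $\beta\le2Kp_c$.
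\item In part two of a test at $z$, we have $\beta\le200p$, and $p\le4\Gamma(z)$ by \eqref{eq:p} below. Following $\pi_c$, then $\mu_c$, then an optimal policy reaches $z$ with probability at least $r_c/2$, at loss at most $6\gamma+100r_cp_c$. Hence $\Gamma(z)\le228p_c$.
\end{itemize}
So every policy used by \textsc{Value} has loss $\cO(\gamma)$. By Lemma~\ref{lem:sweep} with $\Delta=\cO(p_c)$, every run of \textsc{Sweep} makes $\cO(N\log(2n))$ calls.

\paragraph{Step 5: what \textsc{Plan} returns.}
If all cells are processed, \eqref{eq:err} and \eqref{eq:plan} at $(1,0)$ give, for every $\pi$,
\begin{equation}\label{eq:final}
q(\hat\pi)-\ell(\hat\pi)\ge q(\pi)-\ell(\pi)-\xi(\gamma+\ell(\pi)).
\end{equation}
Taking $\pi$ optimal shows that $\ell(\hat\pi)\le q(\hat\pi)+\xi\gamma$.

Suppose that a pair $(\pi,D)$ is returned. Either $\pi=\hat\pi$ and $D\ge\gamma$, or $\pi$ is a trial policy and $D\ge K\gamma$. In both cases, using \eqref{eq:gauge} and \eqref{eq:trial},
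\begin{equation}\label{eq:explorer}
D\ge\gamma,\qquad\ell(\pi)\le2D,\qquad\Pr\nolimits_\pi(\text{visit }I)\ge\frac D{4\lambda},\qquad\text{and so}\quad\Gamma(I)\le12\lambda .
\end{equation}
Suppose instead that \textsc{none} is returned. Then $q(\hat\pi)<\gamma$, and \eqref{eq:final} gives $q(\pi)\le2(\gamma+\ell(\pi))$ for all $\pi$. That is,
\begin{equation}\label{eq:none}
\Gamma(I)\ge\lambda/2 .
\end{equation}

\paragraph{Step 6: the new cells form a $\gamma$-cover.}
In step 2(a) of Algorithm~\ref{alg:main}, a value $\lambda$ is tried only if $\lambda=\gamma$ or $\lambda/2$ returned \textsc{none}. By \eqref{eq:none}, every value tried is at most $4\Gamma(z)\le8k$. So the search ends, and with \eqref{eq:explorer},
\begin{equation}\label{eq:p}
p/4\le\Gamma(z)\le12p,\qquad p\le8k .
\end{equation}
The policy of the new cell has loss at most $2\gamma+\xi\gamma$ and reaches $z$ with probability at least $\gamma/(4p)$. This is (C1). Part one of the test and \eqref{eq:none} give (C3).

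For (C2), suppose the rule from part two, started at $z$, reaches $(b,s)$ with probability $x$. Let $\ell'$ be its loss from $z$ when followed by optimal play. Since $\hat V_0\le V$, we have $\hat U_a\le V(z)-\ell'+200px$. The test passed, so \eqref{eq:v0} and \eqref{eq:p} give
\[
200px-\ell'\ge150p-12\xi p\ge100p .
\]
Hence $x\ge1/2$ and $\ell'\le100p$.

\paragraph{Step 7: the number of cells.}
We show that the test passes whenever $(s,[a,b])$ lies in one segment of Lemma~\ref{lem:structure}.

By (i) and \eqref{eq:p}, $\Gamma(s,[a,b])\ge p/32>12p/400$. By \eqref{eq:explorer}, part one returns \textsc{none}.

For part two, take the continuation $\pi$ from (ii). Its loss is at most $24p$, and $\mathrm{err}(\pi\mid z)\le36\xi p$ by \eqref{eq:err}. By \eqref{eq:plan} at the exits, its local value from $a$ is at least
\[
V(z)-24p-36\xi p+\tfrac78\cdot200p .
\]
Since $z\in c$, applying \eqref{eq:err} to an optimal continuation gives $\kappa_c\le12\xi p$. Lemma~\ref{lem:sweep} now yields $\hat U_a\ge V(z)+151p-48\xi p\ge\hat V_0(z)+150p$.

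In particular $b=a$ always passes, so the bisection is well defined. If a new cell ends at $b<b_c$, then $b+1$ failed. The new cell must then contain the right endpoint of a segment of Lemma~\ref{lem:structure}. New cells are disjoint, so the phase increases the number of cells by at most $16k^2\log_2^2(4k/\gamma)$. Since $\gamma_*\ge k/\sqrt T$, there are $\cO(\log T)$ phases. Hence every cover has $\tO(k^2)$ cells.

\paragraph{Step 8: the regret.}
A phase creates $\tO(k^2)$ cells, and each requires $\tO(1)$ runs of \textsc{Plan} and of the test. Each of these runs \textsc{Sweep} $\tO(k^2)$ times, and each \textsc{Sweep} makes $\tO(k^2)$ calls. Each \textsc{Gauge} makes $\tO(1)$ queries. So a phase makes $\tO(k^6)$ queries.

A query made by \textsc{Value} has accuracy \eqref{eq:eta} and uses a policy of loss $\cO(\gamma)$. Its regret is
\[
\cO\Big(\gamma\Big(\frac A{\eta^2}+\frac{A'}\eta\Big)\Big)=\tO\Big(\frac{k^6A}\gamma+k^3A'\Big).
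\]
A query made by \textsc{Gauge} at level $D\ge\gamma$ has accuracy $D/(8\lambda)\ge D/(64k)$. By Steps 4 and 5 and \eqref{eq:gauge}, its policy has loss at most $K\gamma+q\le(K+1)D$. Its regret is therefore $\cO(k^2A/D+kA')$, which obeys the same bound.

So the phase has regret $\tO(k^{12}A/\gamma+k^9A')$. After the last phase each round has loss at most $2\gamma_*$, by \eqref{eq:v0}. This also holds if there was no phase, since then $k<2\gamma_*$. Summing,
\[
R(T)\le\tO\Big(\frac{k^{12}A}{\gamma_*}+k^9A'\Big)+2\gamma_*T+k=\tO\big(k^6\sqrt{AT}+k^9A'\big).
\]

Finally, the policy of a new cell consists of at most one old policy $\pi_c$ and $\cO(1)$ threshold tables. All policies thus have descriptions of size $\tO(nk)$, and the work between queries is polynomial. \qed

\section{Proofs of Theorems~\ref{thm:privacy} and~\ref{thm:private-regret}}

Two encodings differ by at most $2h$ in $\ell_1$ norm and by at most $\sqrt{2h}$ in $\ell_2$ norm. We use two standard facts \citep[Theorems 3.6 and A.1]{dworkroth}. Laplace noise of scale $\Delta_1/\epsilon$ makes a vector of $\ell_1$ sensitivity $\Delta_1$ $\epsilon$-private. For $\epsilon<1$, Gaussian noise of variance greater than $2\ln(1.25/\delta)\Delta_2^2/\epsilon^2$ makes a vector of $\ell_2$ sensitivity $\Delta_2$ $(\epsilon,\delta)$-private.

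These facts prove both local claims of Theorem~\ref{thm:privacy}. In the central model, condition on the noisy sums released before the batch that contains the changed user. They determine the query and the length of that batch. The noisy sum of the batch is $\epsilon$-DP, and all later policies depend on the user only through it. This proves the central claim.

For Theorem~\ref{thm:private-regret}, let $\Lambda=\ln(4(n+1)T^2)$ and consider a batch of $m$ users. We use Hoeffding's inequality for the sampling error, and Bernstein's inequality or the Gaussian tail bound for the noise. With probability at least $1-T^{-2}$, every suffix has sampling error $\cO(\sqrt{\Lambda/m})$, and its noise under the three mechanisms is, respectively,
\[
\cO\Big(\frac{h(\sqrt{h\Lambda}+\Lambda)}{\epsilon m}\Big),\qquad
\cO\Big(\frac{h(\sqrt{mh\Lambda}+\Lambda)}{\epsilon m}\Big),\qquad
\cO\Big(\frac h\epsilon\sqrt{\frac{\Lambda\ln(2/\delta)}m}\Big).
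\]
The corresponding costs $(A,A')$ are $(\tO(1),\tO(1/\epsilon))$, $(\tO(1/\epsilon^2),0)$ and $(\tO(\log(2/\delta)/\epsilon^2),0)$. Theorem~\ref{thm:main} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Let boxes $1,\dots,k-1$ have value $1$, and let box $k$ have value $1/2$. Let box $k+1$ be Bernoulli with mean $1/2\pm\Delta$, where $\Delta\le1/4$. All other boxes have value $0$.

The probability $a(\pi)$ of accepting box $k$ is the same in both instances. If box $k$ is accepted, the reward is at most $k-1/2$. Otherwise it is at most $k-1+X_{k+1}$. Hence $\ell_+(\pi)\ge\Delta a(\pi)$ and $\ell_-(\pi)\ge\Delta(1-a(\pi))$. Let $d$ be the total variation distance between the two laws of $(\pi_1,\dots,\pi_T)$. Then
\[
R_+(T)+R_-(T)\ge\Delta T(1-d).
\]
In each model we choose $\Delta$ so that $d\le1/2$. We use the bound $\mathrm{KL}(\tfrac12+x\,\|\,\tfrac12-x)\le22x^2$ for Bernoulli laws with $0\le x\le1/4$.

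\emph{No privacy.} Pinsker's inequality gives $d\le\sqrt{11T\Delta^2}$. Take $\Delta=1/(7\sqrt T)$.

\emph{DP.} Changing one user moves the law of the policies by at most $\epsilon+\delta$ in total variation. The two data sets can be coupled to differ in $2\Delta T$ users on average, so $d\le2\Delta T(\epsilon+\delta)$. Take $\Delta=\min\{1/4,\,1/(4T(\epsilon+\delta))\}$, and combine the result with the non-private bound.

\emph{LDP.} Given the past, each message is an $(\epsilon,\delta)$-private function of one bit. By \citet{kairouz}, every such channel is a post-processing of the following one. With probability $\delta$ it reveals the bit. Otherwise it reports the bit flipped with probability $1/(1+e^\epsilon)$. It also says which case occurred. Flipping multiplies the bias by $\tanh(\epsilon/2)\le\epsilon$, so each round contributes at most $22\Delta^2(\epsilon^2+\delta)$ to the KL divergence. The chain rule and Pinsker's inequality give $d\le\sqrt{11T\Delta^2(\epsilon^2+\delta)}$. Take $\Delta=\min\{1/4,\,1/(7\sqrt{T(\epsilon^2+\delta)})\}$. \qed

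\end{document}
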